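# CONVERGENCE OF THE MULTIPLIER ESTIMATES IN THE PARAMETRIC BARRIER AND PENALTY METHODS OF CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex programs with $C^1$ data, a Slater point and a nonempty bounded optimal set are considered. For a general class of separable differentiable barrier and penalty methods, a necessary and sufficient condition is given for the multiplier estimates to converge on every such problem. The same is done for the constraint values. For a classical interior point term $r\Gamma(\xi)$, the multipliers always converge if and only if $-1/\Gamma'$ is regularly varying at zero with index in $(1,\infty)$. No classical term makes both multipliers and constraint values always converge, but a suitably balanced sum of an inverse barrier and a root quasibarrier does. For analytic data, including semidefinite programs, a variant of this sum reaches the analytic centres of both optimal sets without strict complementarity.

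## 1. Introduction

A barrier method produces an estimate of the Lagrange multipliers together with each minimizer. Hamala and Halická [11] showed, under smoothness and regularity assumptions, that the value of the Lagrangian at this pair is monotone for the logarithmic barrier, the inverse barriers and the root quasibarriers. When the optimal multipliers are not unique, this leaves open whether the estimates themselves have a limit. Here we determine the methods for which they always do.

We study the problem

$$\text{Min}\ \{f(x)\mid g_i(x)\ge0\quad(i=1,\dots,m)\}\tag{1}$$

and its matrix form

$$\text{Min}\ \{f(x)\mid G(x)\succeq0\}.\tag{2}$$

The function $f$ is convex on $\mathbb R^n$. The map $G$ takes symmetric $m\times m$ values and is concave in the semidefinite order. Throughout, **the data are $C^1$, some $x^0$ satisfies $G(x^0)\succ0$, and the optimal set $X^*$ is nonempty and bounded.** Problem (1) is the case $G=\operatorname{diag}(g_i)$, in which all matrices below may be taken diagonal.

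Write $f^*$ for the optimal value, $L(x,U)=f(x)-\langle U,G(x)\rangle$ for the Lagrangian, and $\Lambda$ for the set of optimal multipliers. The Kuhn–Tucker pairs form the product $X^*\times\Lambda$.

A *transformation* is a family of $C^1$ functions $\Gamma_r:(\beta_r,\infty)\to\mathbb R$, defined for small $r>0$, where $\beta_r=-\infty$ is allowed. We require the following of $\pi_r=-\Gamma_r'$.

(A) $\pi_r(\xi)\to0$ as $\xi\to\infty$, and $\pi_r(\xi)\to\infty$ as $\xi\downarrow\beta_r$.

(B) $\pi_r$ is nonincreasing, and it is strictly decreasing where it is positive.

(C) The inverse function $\psi_r:(0,\infty)\to\mathbb R$ of $\pi_r$ satisfies $\psi_r(v)\to0$ as $r\to0$, for every $v>0$.

The dependence on $r$ is otherwise arbitrary. The class contains the exponential penalty and the quadratic exterior penalty. It also contains all the transformations of [11], which we call *classical*:

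$$\Gamma_r(\xi)=r\Gamma(\xi),\qquad \pi_r(\xi)=\frac r{\Pi(\xi)},\qquad \Pi=-\frac1{\Gamma'}.\tag{3}$$

Here $\Pi$ is an increasing homeomorphism of $(0,\infty)$. The choice $\Pi(\xi)=\xi^h$ gives a root quasibarrier for $0<h<1$, the logarithm for $h=1$, and an inverse barrier for $h>1$.

Scalar functions act on symmetric matrices through their eigenvalues. Let $x(r)$ be a minimizer of

$$T(x,r)=f(x)+\operatorname{tr}\Gamma_r(G(x)).\tag{4}$$

The constraint values and the multiplier estimates are

$$G(r)=G(x(r)),\qquad U(r)=\pi_r(G(r)).\tag{5}$$

We use some standard facts on spectral functions (see [12]). The function $\operatorname{tr}\Gamma_r$ is convex and nonincreasing, with gradient $-\pi_r$. Hence $T(\cdot,r)$ is convex, and its stationarity condition is $\nabla_xL(x(r),U(r))=0$. For a concave $\Phi$ and any orthonormal basis $(e_j)$,

$$\operatorname{tr}\Phi(P)\le\sum_j\Phi(e_j^\top Pe_j),\tag{6}$$

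and $\operatorname{tr}\Phi$ is strictly concave if $\Phi$ is. If $G,G'$ have eigenpairs $(\xi_i,e_i)$ and $(\xi'_j,e'_j)$, then for scalar functions $a,b$,

$$\langle a(G)-a(G'),b(G)-b(G')\rangle=\sum_{i,j}[a(\xi_i)-a(\xi'_j)][b(\xi_i)-b(\xi'_j)](e_i^\top e'_j)^2.\tag{7}$$

Suppose that $U,U'\succeq0$ and $\nabla_xL(x,U)=\nabla_xL(x',U')=0$. Adding $L(x,U)\le L(x',U)$ and $L(x',U')\le L(x,U')$ gives

$$\langle U-U',\,G(x)-G(x')\rangle\ge0.\tag{8}$$

This is the finite difference form of inequality (21) in [11]. By (7) and (8), $U(r)$ does not depend on the choice of minimizer. The same holds for $G(r)$ if $\pi_r>0$ everywhere.

The next statement is of a familiar kind [1, 7]. We prove it in the generality that we need.

**Proposition 1.** *For small $r$, a minimizer $x(r)$ exists. As $r\to0$, the pairs $(x(r),U(r))$ are bounded and their cluster points lie in $X^*\times\Lambda$.*

*Proof.* Normalize $\Gamma_r(1)=0$ and extend $\Gamma_r$ to a closed convex function on $\mathbb R$. By (C), $\pi_r(\xi)\to0$ and $\Gamma_r(\xi)\to0$ for $\xi>0$, while $\Gamma_r(\xi)\to\infty$ for $\xi<0$. This has two consequences:

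- $T(x,r)\to f(x)$ at strictly feasible points.
- If $x_k\to\bar x$, $r_k\to0$ and $\limsup T(x_k,r_k)\le f^*$, then $\bar x\in X^*$.

Take a ball with $X^*$ in its interior. For some $\eta>0$ and all small $r$, we have $T\ge f^*+\eta$ on its boundary and $T<f^*+\eta$ at a strictly feasible point inside. Hence minimizers exist, they lie in the ball, and their cluster points are optimal.

Let $G(x^0)\succeq\gamma I$ with $\gamma>0$, so that $\gamma>\beta_r$ for small $r$. If $G(r)$ had the eigenvalue $\beta_r$, then by (A) the derivative of $T$ in the direction $x^0-x(r)$ would be $-\infty$. So $x(r)$ lies in the open domain of (4).

Let $(\xi_j,v_j)$ be the joint eigenvalues of $G(r)$ and $U(r)$. The inequality $L(x(r),U(r))\le L(x^0,U(r))$ gives

$$\sum_jv_j(\gamma-\xi_j)\le f(x^0)-f(x(r)).$$

If $\xi_j\ge\gamma/2$, then $v_j\le\pi_r(\gamma/2)\to0$. Thus $U(r)$ is bounded. Stationarity passes to the limit, and complementarity follows because $\pi_r(\xi)\to0$ for $\xi>0$. □

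## 2. Problem Formulation and Review of Results

Call a transformation *dually convergent* if $U(r)$ has a limit as $r\to0$ for every problem (1). Call it *primally convergent* if $G(r)$ has a limit for every problem (1) and every choice of minimizers. Convergence of $G(r)$ is the same as convergence of $x(r)$ when, for example, the constraints include $x\ge0$. Our question is: **Which transformations are dually convergent, which are primally convergent, and can one be both?**

For the logarithm, McLinden [13] proved convergence to the analytic centres under strict complementarity. Without that assumption the central path still converges for analytic data [9, 14]. However, Halická, de Klerk and Roos [10] showed that its limit need not be the analytic centre, even in linear semidefinite programming.

Auslender, Cominetti and Haddou [1] treated penalties obtained by rescaling one function. They gave sufficient conditions for convergence, mainly for linear programs. Champion [4] studied primal convergence under conditions on the data. Gilbert, Gonzaga and Karas [8] constructed smooth convex problems with divergent primal trajectories. When the term added to the primal or dual objective is a multiple of one continuous strictly convex function, convergence follows from the usual Tikhonov argument. This covers the multipliers of the inverse barrier and of the exponential penalty (cf. [1]), and the constraint values of a quasibarrier. We do not claim those cases as new.

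We handle the two questions together with the following notation.

| | $P(r)$ | $Q(r)$ | $\varphi_r$ | $\mathcal P$ |
|---|---|---|---|---|
| dual case | $U(r)$ | $G(r)$ | $\psi_r$ | $\Lambda$ |
| primal case | $G(r)$ | $U(r)$ | $\pi_r$ | $G(X^*)$ |

A function $\rho(r)$, positive for small $r$, is an *admissible scale* if it has two properties.

(S1) For every $\eta>0$ there is $\delta>0$ such that $\xi\pi_r(\xi)\le\eta\rho(r)$ whenever $r,\ \xi,\ \pi_r(\xi)\le\delta$.

(S2) $\liminf_{r\to0}\psi_r(v)/\rho(r)>-\infty$ for every $v>0$.

Condition (S2) is automatic for interior point methods. Condition (S1) says that a constraint whose value and multiplier both vanish contributes at most $o(\rho)$ to the duality gap.

**Condition (K).** *There are an admissible scale $\rho$ and a strictly decreasing $\varphi:(0,\infty)\to\mathbb R$ such that*

$$\lim_{r\to0}\frac{\varphi_r(\tau)}{\rho(r)}=\varphi(\tau)\quad\text{at every continuity point }\tau\text{ of }\varphi.\tag{9}$$

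**The first result**, proved in Sections 3 and 4, is that (K) is necessary and sufficient for convergence in each of the two cases. It suffices even for (2), and the limit is then determined by $\mathcal P$ and $\varphi$. When (K) fails, there is a counterexample with at most two variables and three constraints.

**The second result**, in Section 5, solves (K) for the classical transformations. None of them is both primally and dually convergent, even on problems with $C^\infty$ data.

**The third result**, in Section 6, is an interior point transformation with both properties. A variant converges to both analytic centres when the data are analytic. For linear semidefinite programs, once $r$ is small and a nearly central point is given, this variant can be followed down to $r=\varepsilon$ in $O(\sqrt m\,\ln^{5/4}(1/\varepsilon))$ Newton steps.

The relation to earlier work is thus as follows.

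a) The sufficient conditions of [1] and the examples of [8] are complemented by an exact criterion, which needs no scaling structure in $r$.

b) The conclusion of [13], which by [10] fails for the central path without strict complementarity, is recovered for analytic data on another trajectory. For general $C^1$ data we show that no transformation recovers it.

## 3. Convergence under Condition (K)

Let $\Phi$ be a primitive of $\varphi$, with $\Phi(0)=\Phi(0+)\in[-\infty,\infty)$. Let $R$ be the span of the ranges of the matrices in $\mathcal P$. The *$\Phi$-centre* of $\mathcal P$ is the maximizer of $\operatorname{tr}\Phi(P|_R)$ over $\mathcal P$. For $\Phi=\ln$ it is the analytic centre.

There is at most one maximizer with a finite value. In the dual case this follows from strict concavity, since $\mathcal P$ is convex. In the primal case $\Phi$ is increasing and the average of two elements of $\mathcal P$ is dominated by a third, so the same argument applies.

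**Lemma 1.** *If $\rho$ is admissible, then for every $\tau>0$,*

$$\psi_r(\tau)=O(\rho(r)),\qquad\pi_r(\tau)=O(\rho(r)).\tag{10}$$

*If (9) also holds, then $\limsup_{\tau\to0}\tau\varphi(\tau)\le0$ along continuity points.*

*Proof.* Take $\eta,\delta$ as in (S1), and let $\tau\le\delta$. Both $\psi_r(\tau)$ and $\pi_r(\tau)$ tend to zero, so both are at most $\eta\rho(r)/\tau$ for small $r$. This proves the last assertion and, by monotonicity, the upper bounds in (10). The lower bounds are (S2) and $\pi_r\ge0$. □

Consider a sequence $r\to0$ along which $(x(r),U(r))$ and a common orthonormal eigenbasis $(e_j)$ of $P(r),Q(r)$ converge. By Proposition 1, every null sequence has such a subsequence. Let $\lambda_j,\mu_j$ be the corresponding eigenvalues of $P(r),Q(r)$, and denote limits by bars. Put

$$E=\limsup\frac1{\rho(r)}\sum_{j:\ \bar\lambda_j=\bar\mu_j=0}\lambda_j\mu_j .$$

The next lemma develops McLinden's idea of comparing the trajectory with an optimal pair.

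**Lemma 2.** *Suppose that (9) and (10) hold, with $\rho>0$ and $\varphi$ strictly decreasing.*

*a) If $E<\infty$ and $\varphi(0+)=\infty$, then the range of $\bar P$ is $R$.*

*b) If $E\le0$, then $\bar P$ is the $\Phi$-centre of $\mathcal P$.*

*Proof.* Fix $P^*\in\mathcal P$ and put $\lambda_j^*=\bar e_j^\top P^*\bar e_j$. Let $J=\{j\mid\lambda_j^*\ne\bar\lambda_j\}$. For $j\in J$, let $\tau_j$ be any continuity point of $\varphi$ strictly between $\lambda_j^*$ and $\bar\lambda_j$. We claim that

$$\sum_{j\in J}\varphi(\tau_j)(\lambda_j^*-\bar\lambda_j)\le E.\tag{11}$$

The matrices $P^*,\bar Q$ belong to a Kuhn–Tucker pair, so $\langle P^*,\bar Q\rangle=0$. Put $a_j=e_j^\top P^*e_j\ge0$ and $b_j=e_j^\top\bar Qe_j\ge0$. Then $a_j\to\lambda_j^*$ and $b_j\to\bar\mu_j$, and (8) becomes

$$\sum_j(\lambda_j\mu_j-b_j\lambda_j-a_j\mu_j)\ge0.\tag{12}$$

By (10) and monotonicity, if one of $\lambda_j,\mu_j$ has a positive limit, the other is $O(\rho)$. Since $U(r)$ is bounded, the negative parts of all eigenvalues are also $O(\rho)$.

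If $\bar\mu_j>0$, then $\bar\lambda_j=\lambda_j^*=0$. The $j$-th term of (12) is eventually at most $\lambda_j(\mu_j-b_j)=o(\rho)$.

If $\bar\mu_j=0$, then $-b_j\lambda_j\le o(\rho)$, and it remains to bound $\mu_j(\lambda_j-a_j)$.

- If $\bar\lambda_j=\lambda_j^*>0$, this is $o(\rho)$.
- If $\bar\lambda_j=\lambda_j^*=0$, it is at most $\lambda_j\mu_j+o(\rho)$.
- If $j\in J$, then $\lambda_j-\tau_j$ and $\lambda_j-a_j$ eventually have the same sign. By monotonicity the expression is at most $\varphi_r(\tau_j)(\lambda_j-a_j)$.

Dividing (12) by $\rho$ and passing to the limit proves (11).

a) If $\bar\lambda_j=0<\lambda_j^*$ for some $j$, letting $\tau_j\to0$ contradicts (11). Hence $\ker\bar P\subseteq\ker P^*$ for every $P^*\in\mathcal P$. Since $\bar P\in\mathcal P$, its range is $R$.

b) Put $\tau_j=\bar\lambda_j+s(\lambda_j^*-\bar\lambda_j)$ in (11), which is allowed for almost all $s\in(0,1)$, and integrate. If $\Phi(0)$ is finite, (6) gives

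$$\operatorname{tr}\Phi(P^*)\le\sum_j\Phi(\lambda_j^*)\le\sum_j\Phi(\bar\lambda_j)=\operatorname{tr}\Phi(\bar P).$$

Restriction to $R$ changes both traces by the same constant. If $\Phi(0)=-\infty$, then $\varphi(0+)=\infty$ and a) applies. The vectors $\bar e_j$ with $\bar\lambda_j>0$ form a basis of $R$, and the same computation holds in that basis. □

**Theorem 1.** *If (K) holds, then for every problem (2) and every choice of minimizers, $P(r)$ converges to the $\Phi$-centre of $\mathcal P$.*

*Proof.* Lemma 1 gives (10), and (S1) gives $E\le0$. By Lemma 2, every cluster point of the bounded family $P(r)$ is the $\Phi$-centre. □

## 4. Counterexamples when Condition (K) Fails

We first construct convex functions with prescribed tangent planes.

**Lemma 3.** *Let $x_k,s_k\in(0,1]$ satisfy $x_{k+1}\le x_k/10$ and $s_{k+1}\le s_k/10$. Let*

$$A_k(x,z)=s_k(x-x_k/2)+c_k+d_kz,\qquad|c_k|+|d_k|\le s_kx_k/10.$$

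*Then there is a convex $C^1$ function $F\ge0$ on $\mathbb R^2$ with the following properties.*

*a) $F=A_k$ and $\nabla F=\nabla A_k$ at the points $(x_k,z)$ with $|z|\le1$.*

*b) For $|z|\le1$, $F(x,z)=0$ if and only if $x\le0$. Also $F\to\infty$ as $x\to\infty$, uniformly for bounded $z$.*

*c) If $s_k\le x_k^k$ for all $k$, then $F\in C^\infty$.*

*Proof.* Take a convex $C^\infty$ function $\zeta$ with $\zeta(s)=\max(s,0)$ for $|s|\ge1/4$. Put

$$\omega_k=s_kx_k,\qquad B_k=\frac{A_k-A_{k+1}}{\omega_k},\qquad F=\sum_k\omega_k\zeta(B_k).$$

For $|z|\le1$, the function $B_k$ differs from $(1-s_{k+1}/s_k)\,x/x_k-1/2$ by at most $0.106$. On this strip we therefore have $B_k>1/4$ for $x\ge x_k$, and $B_k<-1/4$ for $x\le x_{k+1}$.

Every term of the series is convex and nonnegative, and vanishes at the origin. Since $\|\nabla B_k\|\le2/x_k$, the derivatives of order $q\ge1$ of the $k$-th term are bounded on $\mathbb R^2$ by $C_qs_kx_k^{1-q}$. These bounds are summable for $q=1$. Under the hypothesis of c) they are summable for every $q$. This proves the smoothness assertions.

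At $(x_k,z)$, the terms with index below $k$ vanish together with their gradients, and the remaining terms telescope. This proves a). Part b) follows from the bounds on $B_k$ and the growth of the first term. □

**Lemma 4.** *Let $0<a_0<b_0$, $\eta>0$, $\sigma=\pm1$ and $c\ge0$, with $c>0$ if $\sigma=-1$. Suppose that positive null sequences $r_k,x_k,s_k$ satisfy*

$$\pi_{r_k}(\sigma x_k)=c+\sigma s_k,\qquad s_kx_k\ge\eta\,[\varphi_{r_k}(a_0)-\varphi_{r_k}(b_0)].\tag{13}$$

*Then there are a problem (1) with $n=2$, $m=3$ and a choice of minimizers for which $P(r)$ has no limit. If $s_k\le x_k^k$, the data can be taken $C^\infty$.*

*Proof.* Divide $[a_0,b_0]$ into at least $10b_0/\eta$ equal parts. For one part $[a,b]$ and infinitely many $k$, the number $D_k=\varphi_{r_k}(a)-\varphi_{r_k}(b)$ satisfies $bD_k\le s_kx_k/10$. Pass to a subsequence of these indices on which $r_k$ strictly decreases and Lemma 3 applies, and renumber.

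*Dual case.* Apply Lemma 3 with $d_k=0$ and $c_k=(-1)^k(a+b)D_k/2$, and then with $-c_k$ in place of $c_k$. Setting $z=0$ gives functions $F_1(x)$ and $F_2(x)$. Consider

$$\text{Min}\left\{y+\sigma cx\ \Big|\ \frac{y-F_1(x)}{a+b}\ge0,\ \ \frac{y-F_2(x)}{a+b}\ge0,\ \ \sigma x\ge0\right\}.\tag{14}$$

This problem has a Slater point, and its only optimal solution is the origin. At $x=x_k$ we have $g_2-g_1=(-1)^kD_k$, and the stationarity conditions are

$$u_1+u_2=a+b,\qquad u_3=c+\sigma s_k.$$

For even $k$, choose $y$ so that $(g_1,g_2)=(\psi_{r_k}(b),\psi_{r_k}(a))$. For odd $k$, choose it so that these values are interchanged. By (13), the estimates $u_i=\pi_{r_k}(g_i)$ satisfy the stationarity conditions. So these points minimize $T(\cdot,r_k)$, and $(u_1,u_2)$ alternates between $(b,a)$ and $(a,b)$.

*Primal case.* Apply Lemma 3 with $c_k=0$ and $d_k=-(-1)^k(b-a)D_k/2$. Consider

$$\text{Min}\left\{F(x,z)+\sigma cx\ \Big|\ \frac{a+b}2\pm\frac{b-a}2\,z\ge0,\ \ \sigma x\ge0\right\}.\tag{15}$$

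This problem has a Slater point, and its objective is coercive on the feasible set. At $(x_k,(-1)^k)$ the stationarity conditions are

$$d_k=(u_1-u_2)(b-a)/2,\qquad u_3=c+\sigma s_k,$$

and $u_i=\pi_{r_k}(g_i)$ satisfies them. Along these minimizers, $(g_1,g_2)$ alternates between $(b,a)$ and $(a,b)$. □

**Theorem 2.** *Suppose that $P(r)$ converges for every problem (1) with $n\le2$, $m\le3$ and every choice of minimizers. Then (K) holds.*

*Proof.* *Step 1. For all $0<a<b$, the scale $\Delta(r)=\varphi_r(a)-\varphi_r(b)$ is admissible.*

In the dual case $\Delta>0$. In the primal case, minimize the zero function of $z$ subject to the first two constraints of (15). Whenever $\Delta(r)=0$, both $z=1$ and $z=-1$ minimize $T$. The hypothesis therefore gives $\Delta(r)>0$ for small $r$.

If (S1) fails for $\Delta$, then (13) holds with $\sigma=1$ and $c=0$, and Lemma 4 contradicts the hypothesis.

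If (S2) fails, then $\psi_{r_k}(v)/\Delta(r_k)\to-\infty$ for some $v>0$ and $r_k\to0$. For large $k$, put

$$c=v+1,\qquad s_k=\frac{\Delta(r_k)}{|\psi_{r_k}(v)|},\qquad x_k=-\psi_{r_k}(c-s_k).$$

Then $s_k\to0$ and $|\psi_{r_k}(v)|\le x_k\le|\psi_{r_k}(c)|\to0$. Thus (13) holds with $\sigma=-1$ and $\eta=1$, again a contradiction.

*Step 2. Subsequential limits exist and are strictly decreasing.*

Put $\Delta_0=\varphi_r(1)-\varphi_r(2)$. By Step 1 and Lemma 1, $\varphi_r(\tau)/\Delta_0$ is bounded as $r\to0$, for each $\tau$. By Helly's selection theorem, every null sequence has a subsequence along which $\varphi_r/\Delta_0$ converges pointwise. Lemma 1 also gives $\Delta_0=O(\varphi_r(a)-\varphi_r(b))$ for all $0<a<b$. Hence every such limit is strictly decreasing.

*Step 3. Any two limits $\varphi,\tilde\varphi$ are proportional at their common continuity points.*

Let the coordinates of $w\in(0,\infty)^3$ be common continuity points, and apply functions to vectors coordinatewise. Take $d\in\mathbb R^3$ with entries of both signs and $d^\top\varphi(w)=0$. We use one of two linear programs.

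- In the dual case, minimize $w^\top g$ subject to $g\ge0$, where $g$ ranges over the plane $d^\perp$.
- In the primal case, minimize the zero function of $s$ subject to $w+sd\ge0$.

Both satisfy the standing assumptions, and in both $\mathcal P$ is the segment $\{w+sd\ge0\}$. For small $r$, a vector near $w$ is a value of $P(r)$ exactly when it has the form $w+sd$ with

$$d^\top\varphi_r(w+sd)=0.\tag{16}$$

The left side of (16) is continuous and nonincreasing in $s$. For small $s>0$,

$$d^\top\varphi(w+sd)<0<d^\top\varphi(w-sd).$$

Hence (16) has roots tending to zero along the sequence that defines $\varphi$. By hypothesis the whole trajectory then converges to $w$. Along the sequence that defines $\tilde\varphi$, this gives

$$d^\top\tilde\varphi(w+sd)\le0\le d^\top\tilde\varphi(w-sd)$$

for small $s>0$. Letting $s\to0$ yields $d^\top\tilde\varphi(w)=0$.

Now fix $w_1,w_2$ with $\varphi(w_1)\varphi(w_2)>0$. The allowed vectors $d$ form a relatively open subset of the plane $\varphi(w)^\perp$. This subset is nonempty, since it contains $(\varphi(w_2),-\varphi(w_1),0)$. Therefore $\tilde\varphi(w)=\kappa\varphi(w)$. The factor $\kappa$ does not depend on $w_3$, and it is positive because both functions strictly decrease. In particular, $\varphi$ and $\tilde\varphi$ have the same continuity points.

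*Step 4. The whole family converges.*

Fix one limit $\varphi$ and two of its continuity points $a<b$. The scale

$$\rho(r)=\frac{\varphi_r(a)-\varphi_r(b)}{\varphi(a)-\varphi(b)}$$

is admissible by Step 1. By Steps 2 and 3, every null sequence has a subsequence along which (9) holds. So (9) holds. □

**Corollary.** *No transformation makes $U(r)$ converge to the analytic centre of $\Lambda$ for all problems (1). The same is true of $G(r)$ and $G(X^*)$.*

*Proof.* Such a transformation would satisfy (K). In Step 3 the limit $w$ would be the analytic centre of the segment, so $\sum_id_i/w_i=0$. The argument of that step then gives $1/\tau=\kappa\varphi(\tau)$ at continuity points, with $\kappa>0$. This contradicts the last assertion of Lemma 1. □

## 5. Convergence for the Classical Functions $\Pi(\xi)$

A positive measurable function $\chi$ is *regularly varying at zero with index $\gamma$* if $\chi(\lambda s)/\chi(s)\to\lambda^\gamma$ as $s\to0$, for every $\lambda>0$. We use three facts [3, Theorems 1.4.1, 1.5.6 and 1.5.12].

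- If these ratios have finite positive limits for a set of $\lambda$ of positive measure, then $\chi$ is regularly varying.
- If the index is $\gamma$ and $\gamma'>\gamma$, then $\chi(s')/\chi(s)\le2(s'/s)^{\gamma'}$ for all sufficiently small $s\le s'$.
- An increasing homeomorphism of $(0,\infty)$ has index $\gamma>0$ if and only if its inverse has index $1/\gamma$.

**Theorem 3.** *Consider a classical transformation (3).*

*a) It is dually convergent if and only if $\Pi$ is regularly varying at zero with an index $h\in(1,\infty)$. The multipliers then converge to the maximizer of $\sum_iu_i^{1-1/h}$ over $\Lambda$.*

*b) It is primally convergent if and only if $\xi/\Pi(\xi)\to0$ as $\xi\to0$.*

*c) If $\liminf_{\xi\to0}\xi/\Pi(\xi)<\infty$, the multipliers diverge on some problem (1) with $C^\infty$ data and a unique optimal solution. If $\limsup_{\xi\to0}\xi/\Pi(\xi)>0$, the constraint values diverge on some problem (1) with a $C^\infty$ objective and linear constraints.*

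*At least one case of c) always occurs. Hence no classical transformation is both primally and dually convergent.*

*Proof.* a) Put $\chi=\Pi^{-1}$, so that $\psi_r(v)=\chi(r/v)$. Suppose that (K) holds. The limit $\varphi$ is nonnegative and strictly decreasing, hence positive. By (9), $\chi(\lambda s)/\chi(s)$ has a finite positive limit for all but countably many $\lambda$. Thus $\chi$ is regularly varying with some index $\gamma$, and $\varphi(v)$ is a positive multiple of $v^{-\gamma}$. Strict decrease gives $\gamma>0$, and Lemma 1 gives $\gamma<1$. So $\Pi$ has index $h=1/\gamma\in(1,\infty)$.

Conversely, let $\chi$ have index $\gamma=1/h$, and choose $\gamma'\in(\gamma,1)$. Then (9) holds with $\rho=\chi$ and $\varphi(v)=v^{-\gamma}$. If $\xi$ and $v=r/\Pi(\xi)$ are small, then $r\le r/v=\Pi(\xi)$ are small, and

$$\frac{\xi v}{\rho(r)}=v\,\frac{\chi(r/v)}{\chi(r)}\le2v^{1-\gamma'}.$$

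This proves (S1), and Theorem 1 applies.

b) Here (9) holds with $\rho(r)=r$ and $\varphi=1/\Pi$. Any other scale for which (9) holds with a strictly decreasing limit is asymptotic to a positive multiple of $r$. For this scale, (S1) says exactly that $\xi/\Pi(\xi)\to0$.

c) Write $W(\xi)=\xi/\Pi(\xi)$. We use Lemma 4 with $\sigma=1$, $c=0$, $[a_0,b_0]=[1,2]$ and $s_k=r_k/\Pi(x_k)$. Then $s_kx_k=r_kW(x_k)$.

Suppose that $\liminf W<\infty$. Choose $x_k\to0$ with $2W(x_k)>\liminf W$. Next choose $\xi_k$ with $W(\xi_k)\le2W(x_k)$, so small that $r_k=\Pi(\xi_k)$ gives $s_k\le x_k^k$. Then

$$\psi_{r_k}(1)-\psi_{r_k}(2)\le\xi_k=r_kW(\xi_k)\le2s_kx_k,$$

which is (13) in the dual case.

Suppose that $\limsup W>0$. Choose $x_k\to0$ with $W(x_k)$ bounded away from zero, and choose $r_k$ so small that $s_k\le x_k^k$. Since $\pi_r(1)-\pi_r(2)$ is a constant multiple of $r$, (13) holds in the primal case. □

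**Remark 1.** Among the functions $\Pi(\xi)=\xi^h$ of [11], the inverse barriers are only dually convergent and the root quasibarriers are only primally convergent. The logarithm has neither property.

## 6. A Transformation with Both Convergence Properties

We add an inverse barrier to a root quasibarrier, giving them different powers of the parameter:

$$\Gamma_r(\xi)=\frac rp\left[\Big(\frac r\xi\Big)^p-\xi^p\right],\qquad\xi>0,\quad0<p<1.\tag{17}$$

Then $\pi_r(\xi)=(r/\xi)^{1+p}+r\xi^{p-1}$, so (A) and (B) hold. Moreover,

$$\frac{\pi_r(\tau)}r=\tau^{p-1}+r^p\tau^{-1-p},\qquad\pi_r(r\tau)=\tau^{-1-p}+r^p\tau^{p-1}.\tag{18}$$

For $v=\pi_r(\xi)$ we have $v\ge(r/\xi)^{1+p}$, and therefore

$$2r^{p/2}\le\frac{\xi v}r=\xi^p+\Big(\frac r\xi\Big)^p\le\xi^p+v^{p/(1+p)}.\tag{19}$$

**Theorem 4.** *Apply the transformation (17) to a problem (2).*

*a) Let $p$ be fixed. Then $G(r)$ converges to the maximizer of $\operatorname{tr}G^p$ over $G(X^*)$, and $U(r)$ converges to the maximizer of $\operatorname{tr}U^{p/(1+p)}$ over $\Lambda$.*

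*b) Let $f$ and $G$ be real analytic. Let $p=p(r)$ satisfy $p\to0$ and $r^p\to0$ as $r\to0$. Then $G(r)$ and $U(r)$ converge to the analytic centres of $G(X^*)$ and $\Lambda$.*

*Proof.* a) By (18) and monotonicity, $\pi_r(\tau)/r\to\tau^{p-1}$ and $\psi_r(v)/r\to v^{-1/(1+p)}$. In particular (C) holds. By (19), the scale $\rho(r)=r$ is admissible. Theorem 1 applies in both cases.

b) Now (18) gives $\pi_r(\tau)/r\to1/\tau$ and $\psi_r(v)/r\to1/v$. Thus (C), (9) and (10) hold in both cases, with $\rho(r)=r$ and $\Phi=\ln$. By Lemma 2b), it is enough to prove $E=0$ along each sequence of the kind considered there.

By (19) and Proposition 1, $\langle G(r),U(r)\rangle=O(r)$, so $E<\infty$. Lemma 2a) shows that $\bar G$ and $\bar U$ have maximal rank in $G(X^*)$ and $\Lambda$.

Consider the pairs $(x,U)$ in a large closed ball that satisfy $\nabla_xL=0$, $G(x)\succeq0$ and $U\succeq0$. They form a compact semianalytic set. On this set the analytic function $\langle G(x),U\rangle$ vanishes exactly at the Kuhn–Tucker pairs. The Łojasiewicz inequality [2, Theorem 6.4] bounds the distance to this zero set by a constant times a positive power of the function. Hence, for some $\gamma>0$,

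$$\operatorname{dist}\big((x(r),U(r)),\,X^*\times\Lambda\big)=O(r^\gamma).$$

So $G(r)$ is within $O(r^\gamma)$ of a matrix of rank at most $\operatorname{rank}\bar G$. By Weyl's inequality, those eigenvalues of $G(r)$ that tend to zero are $O(r^\gamma)$. The same holds for $U(r)$. For a joint eigenvalue pair $(\xi,v)$ tending to $(0,0)$, (19) now gives

$$\xi v/r\le2(Cr^\gamma)^{p/2}\to0.$$

Thus $E=0$. □

We finish by estimating the cost of following this trajectory when $f$ and $G$ are affine. Put

$$t=\ln(1/r),\qquad p=\frac{\ln t}t,\qquad\omega=r^{1+p/2}=\frac r{\sqrt t},\qquad S_r=\frac9{4\omega}\,T(\cdot,r).$$

Since $r^p=1/t$, Theorem 4b) applies. Let $\delta_r(x)$ be the Newton decrement of $S_r$ at $x$, that is, the norm of the gradient measured by the inverse Hessian. Choose $M\ge1$ and $r_0>0$ such that, for all $r\le r_0$, the eigenvalues of $G(r)$ and $U(r)$ are at most $M$ and

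$$t\ge3,\qquad M\le1/r,\qquad M^p\le2.$$

We need two facts about a standard self-concordant function with positive definite Hessian [15, Section 4.1]. Suppose that the decrement at $x$ is $\delta<1$. Then the distance from $x$ to the minimizer, in the Hessian norm at $x$, is at most $\delta/(1-\delta)$. Also, a full Newton step stays in the domain and leaves a decrement of at most $\delta^2/(1-\delta)^2$.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $f,G$ be affine, and let $r\le r_0$ and a strictly feasible $x$ with $\delta_r(x)\le1/10$ be given. Repeatedly replace $r$ by $re^{-\theta}$, where $\theta=c_0m^{-1/2}t^{-1/4}$, and take one full Newton step for the new function $T(\cdot,r)$. Then:*

*a) all iterates are strictly feasible, with $\delta_r(x)\le1/10$ and $f(x)-f^*\le8mr$;*

*b) $G(x)$ and $\pi_r(G(x))$ converge to the analytic centres of $G(X^*)$ and $\Lambda$;*

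*c) a value $r\le\varepsilon<r_0$ is reached in $O(\sqrt m\,\ln^{5/4}(1/\varepsilon))$ steps.*

*Proof.* Let $H$ be the change of $G(x)$ in a given direction, written in an eigenbasis of $G(x)$. The second derivative in that direction is

$$D^2T=\sum_{i,j}k_{ij}H_{ij}^2,\tag{20}$$

where $k_{ij}$ is the mean of $|\pi_r'|$ between the eigenvalues $\xi_i$ and $\xi_j$. Since $p\le1/2$, (19) gives

$$|\pi_r'(\xi)|\ge\frac{\pi_r(\xi)}{2\xi}\ge\frac\omega{\xi^2}.\tag{21}$$

Hence $k_{ij}\ge\omega/(\xi_i\xi_j)$. It follows that $D^2T\ge\omega\nu^2$, where $\nu$ is the operator norm of $G(x)^{-1/2}HG(x)^{-1/2}$. The linear part of $G$ is injective because $X^*$ is bounded, so the Hessian is positive definite.

For the third derivative we use integral representations, as in [6]. Up to positive factors,

$$\xi^{-p}=\int_0^\infty\frac{s^{-p}}{\xi+s}\,ds,\qquad\xi^p=\int_0^\infty s^{p-1}\ln(1+\xi/s)\,ds.$$

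Put $Z=(G(x)+sI)^{-1}$ and $Y=Z^{1/2}HZ^{1/2}$, so that $\|Y\|\le\nu$. The second and third derivatives of $\operatorname{tr}Z$ are $2\operatorname{tr}ZY^2$ and $-6\operatorname{tr}ZY^3$. Those of $-\ln\det(G(x)+sI)$ are $\operatorname{tr}Y^2$ and $-2\operatorname{tr}Y^3$. Integration gives

$$|D^3T|\le3\nu\,D^2T\le3\omega^{-1/2}(D^2T)^{3/2}.$$

Since $T$ tends to infinity at the boundary of its domain, $S_r$ is standard self-concordant.

a) Suppose that $\delta_r(x)\le1/10$. Then $x(r)$ is within Hessian distance $1/9$ of $x$, and so $\frac12G(r)\preceq G(x)\preceq2G(r)$. Every eigenvalue $\xi$ of $G(r)$ satisfies $(r/\xi)^{1+p}\le M$. The eigenvalues of both matrices therefore lie in

$$I_r=[r/(2M),\,2M].$$

On $I_r$ we have $|\ln\xi|=O(t)$, while $|dp/dt|\le1/t$. Increasing $t$ by $\theta$ thus multiplies $\pi_r(\xi)$, $\pi_r'(\xi)$ and $\omega$ by factors $1+O(\theta)$, with absolute constants. By (20), the Hessian of $T$ at $x$ changes by such a factor too.

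By (19) and (21), $\pi_r^2/|\pi_r'|=O(r)$ on $I_r$. So the first derivative of $T$ in a given direction changes by at most

$$O(\theta)\sum_j\pi_r(\xi_j)|H_{jj}|\le O(\theta)\sqrt{mr}\,(D^2T)^{1/2}.$$

The decrement for the new parameter is therefore at most

$$(1+O(\theta))\Big(\tfrac1{10}+O\big(\theta\sqrt{mr/\omega}\,\big)\Big).$$

Since $\theta\sqrt{mr/\omega}=c_0$, this is at most $1/5$ when $c_0$ is small. The Newton step reduces it to at most $1/16$, which completes the induction.

Stationarity and affinity give

$$f(x)-f(x(r))=\langle U(r),G(x)-G(r)\rangle\le\langle U(r),G(r)\rangle.$$

By weak duality and (19), $f(x)-f^*\le2\langle U(r),G(r)\rangle\le8mr$.

b) The bounds on the decrement and the distance give

$$\langle U(r)-\pi_r(G(x)),\,G(x)-G(r)\rangle=\nabla T(x,r)^\top(x-x(r))\le\omega.$$

On $I_r$ we have $r/C\le|\pi_r'|\le C/r$, where $C$ depends only on $M$. By (7), both $\|G(x)-G(r)\|_F^2$ and $\|\pi_r(G(x))-U(r)\|_F^2$ are at most $C\omega/r=C/\sqrt t$. This tends to zero, so b) follows from Theorem 4b).

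c) As long as $r>\varepsilon$, each step increases $t$ by at least $c_0m^{-1/2}\ln^{-1/4}(1/\varepsilon)$. □

**Remark 2.** The necessity in Theorem 2 and in Theorem 3a) refers to the class of $C^1$ problems. The counterexamples are shown to be $C^\infty$ only under the extra hypothesis of Lemma 4, which covers Theorem 3c). On smaller classes weaker conditions can suffice, as is known for linear programs [1] and for primal trajectories under structural assumptions on the data [4, 5]. We leave open the exact criterion for problems with $C^2$ data.
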